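\documentclass[11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\BB{\mathcal{B}}
\def\PP{\mathcal{P}}
\newcommand{\eqdist}{\stackrel{\text{\rm (d)}}{=}}

\begin{document}

\title{A short derivation of the age of information distribution\\
for the M/GI/1/2 system with dynamic service preemption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Age of Information (AoI) measures how stale the newest delivered message is.
Kesidis, Konstantopoulos and Zazanis computed the Laplace transform of the
stationary AoI for the M/GI/1/2 pushout system in which a service can be
preempted only during its first $\theta$ units of time. We give a shorter
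derivation under the same assumptions: Poisson arrivals, i.i.d.\ positive
service times of finite mean, and any $\theta\in[0,\infty]$. Every message that
enters service, even one that is later preempted, is paired with the next
departure. A single pathwise identity then shows that the stationary AoI is
distributed as a sum of three independent random variables, each with an
elementary transform. We also recover the original form of the result and
correct a factor in two of its auxiliary formulas.
\end{abstract}

\section{Introduction}

Suppose that messages pass through a queue on their way to a monitor, and let
$A(t)$ be the arrival time of the newest message whose service is complete by
time $t$. The age of information (AoI) is $\alpha(t)=t-A(t)$; see
\cite{Yates21} for a survey. A guarantee that the monitor is rarely out of date
is a statement about the stationary distribution of $\alpha$, so one wants more
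than its mean.

Three small-buffer policies serve as benchmarks. In $\PP_1$, an arrival
replaces the message in service. In $\PP_2$, services are never interrupted and
only the newest waiting message is kept. In $\BB_1$, arrivals to a busy server
are lost. Their AoI distributions are studied in
\cite{Inoue19,KKZ19,Champati19,KKZ21a}. Kesidis, Konstantopoulos and Zazanis
\cite{KKZ} introduced a policy $\PP_{2,\theta}$ that acts like $\PP_1$ during
the first $\theta$ units of a service and like $\PP_2$ afterwards. They found
the Laplace transform of its stationary AoI in the M/GI case. Recent work on
preemption rules based on elapsed service time \cite{Akar26,Moltafet26} treats
the mean AoI and mean peak AoI.

The derivation in \cite{KKZ} applies Palm inversion to a Markov-renewal process
embedded at departures. It distinguishes four cases, according to the queue
lengths at two consecutive departures, and computes two conditional transforms
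in each. (We refer throughout to the arXiv text. We have not compared it with
the same authors' later article \cite{KKZ23}, which also uses Palm and
Markov-renewal methods.)

In this paper, we obtain the transform under the same assumptions without
conditioning on queue lengths. We cut the path of $\alpha$ into one piece for
each \emph{start of service}, giving an empty piece to a message that is
preempted. The two ends of a piece are then sums of independent terms, and the
transform factors at once. Three unconditional laws remain to be found, and
each takes a few lines. The only theorems needed are the strong Markov property
of the Poisson process and the ergodic theorem for an i.i.d.\ sequence.

Several ingredients have precedents. Inoue et al.\ \cite[Theorem 10]{Inoue19}
express the AoI transform through the two ends of each linear piece of $\alpha$,
using delivered messages only. Service starts are used as renewal epochs for
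$\BB_1$ in \cite{Champati19}. Our empty pieces are similar in spirit to the
``fake updates'' of Yates and Kaul \cite{YK19}, and looking ahead to the next
fresh delivery is also the viewpoint of \cite[Section V-A]{Cao26}.
Decompositions into three independent terms are known for the two extreme
policies: see \cite[Corollary 27]{Inoue19} for $\PP_1$ and
\cite[Corollary 3]{KKZ21a} for $\PP_2$. What we add is the indexing that
produces such a decomposition directly, for every $\theta$.

Section 2 defines the system and its cycles. Section 3 derives the AoI
distribution and then compares the result with \cite{KKZ}. Section 4 evaluates
the mean in an example, and Section 5 concludes.

\section{System Definition and Preliminaries}

Messages arrive according to a Poisson process of rate $\lambda>0$. Their
service times are independent of the arrivals and i.i.d., with distribution
function $G$, where $G(0)=0$ and the mean $1/\mu$ is finite. Cell 1 holds the
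message in service and cell 2 holds at most one waiting message. Fix
$\theta\in[0,\infty]$. An arrival enters cell 1 if that cell is empty or if its
occupant has been served for at most $\theta$ units of time. Otherwise it enters
cell 2. In both cases any previous occupant of the cell is discarded. When a
service is completed, the message in cell 2, if any, moves to cell 1. This is
the system $\PP_{2,\theta}$. As in \cite{KKZ}, we take it to be in steady state.
The word \emph{departure} always means a completed service.

Write $\bar G=1-G$, and $\hat X(s)=\E e^{-sX}$ for a random variable $X\ge0$.
Let $\sigma\sim G$ and $\tau\sim\exp(\lambda)$ be independent, and put
$\hat G(s)=\E e^{-s\sigma}$. If $\theta=\infty$, then $e^{-\lambda\theta}=0$ and
integrals over $(\theta,\infty)$ are zero.

Label by $n=0,1,2,\dots$ the messages that enter cell 1 after time $0$,
\emph{whether or not they go on to depart}. Let $B_n$ be the time at which
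message $n$ enters, $\sigma_n$ its service time, and $\tau_n$ the time from
$B_n$ to the next arrival. Apart from ties, which have probability zero, message
$n$ is preempted if $\tau_n<\sigma_n\wedge\theta$ and departs otherwise. It
leaves a message waiting exactly when $\theta<\tau_n<\sigma_n$. We set
\[
q=\P(\tau<\sigma\wedge\theta)<1,\qquad Q=\{\theta<\tau<\sigma\}.
\]
The three quantities of interest are
\begin{align*}
W_n&=\text{the time from the arrival of message $n$ to $B_n$},\\
C_n&=B_{n+1}-B_n,\\
D_n&=\text{the time from $B_n$ to the first departure strictly after $B_n$}.
\end{align*}

Let \emph{cycle $n$} consist of $\sigma_n$ and the arrival times in
$(B_n,B_{n+1}]$, measured from $B_n$. Cell 2 is filled only during a service
that can no longer be preempted, and is vacated when that service ends. So at
every $B_n$ the system holds one message, with no service received. The policy
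does not look at service times in advance, so $\sigma_n$ may be drawn at the
stopping time $B_n$. By the strong Markov property of the arrivals, the cycles
are i.i.d.\ and $(\sigma_n,\tau_n)\eqdist(\sigma,\tau)$.

For $n\ge1$, message $n$ is the last arrival in $(B_{n-1},B_n]$. Hence messages
enter service in order of arrival, and
\begin{equation}\label{dep}
W_n \text{ is a function of cycle } n-1,\quad
C_n \text{ of cycle } n,\quad
D_n \text{ of cycles } n,n+1,\dots,
\end{equation}
the functions being the same for all $n\geq1$. Let $W,C,D$ have the respective
laws of $W_1,C_1,D_1$. We have $D<\infty$ a.s.\ because $q<1$, and
$0<\E C<\infty$ because $C_n$ is either $\sigma_n$ or $\tau_n$.

\section{Stationary AoI Distribution}

\begin{proposition}\label{prop:main}
For the stationary M/GI system $\PP_{2,\theta}$ of Section 2, with any
$\theta\in[0,\infty]$,
\begin{equation}\label{main}
\E e^{-s\alpha(0)}=\hat W(s)\,\hat D(s)\,\frac{1-\hat C(s)}{s\,\E C},
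\qquad s>0.
\end{equation}
That is, $\alpha(0)$ is distributed as the independent sum of $W$, $D$ and a
random variable with density $\P(C>x)/\E C$, $x>0$.
\end{proposition}

\begin{proof}
For $n\ge1$ let $U_n=B_n+D_n$, the first departure time after $B_n$. If message
$n$ is preempted, then $U_{n+1}=U_n$. Otherwise it departs at $U_n$, and the
next departure is at $U_{n+1}$. In both cases $A(t)=B_n-W_n$ on the possibly
empty interval $[U_n,U_{n+1})$. Since $U_{n+1}=B_n+C_n+D_{n+1}$, we have, for
$s\ge0$,
\begin{equation}\label{piece}
R_n(s):=\int_{U_n}^{U_{n+1}}e^{-s\alpha(t)}\,dt
=\int_{W_n+D_n}^{W_n+C_n+D_{n+1}}e^{-sx}\,dx .
\end{equation}
By \eqref{dep}, each limit of the last integral is a sum of independent terms.
So, for $s>0$,
\[
\E R_n(s)=\frac{\hat W(s)\hat D(s)-\hat W(s)\hat C(s)\hat D(s)}{s},
\]
and letting $s\downarrow0$ gives $\E R_n(0)=\E C$ by monotone convergence.

It remains to average over time. By \eqref{dep} and \eqref{piece}, $R_n(s)$ is a
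fixed integrable function of the i.i.d.\ cycles $n-1,n,\dots$. The ergodic
theorem therefore gives $n^{-1}\sum_{k=1}^nR_k(s)\to\E R_1(s)$ a.s. For $s=0$
this says that $U_n/n\to\E C$. Placing $T$ between consecutive $U_n$, we get
\[
\frac1T\int_0^Te^{-s\alpha(t)}\,dt\longrightarrow\frac{\E R_1(s)}{\E C}
\qquad\text{a.s.\ as }T\to\infty .
\]
The left side lies in $[0,1]$ and, by stationarity, has mean
$\E e^{-s\alpha(0)}$. Bounded convergence gives \eqref{main}.
\end{proof}

The next lemma supplies the three factors of \eqref{main}.

\begin{lemma}\label{lem}
For $x\ge0$ and $s>0$,
\begin{align}
\P(C>x)&=e^{-\lambda x}+(e^{-\lambda\theta}-e^{-\lambda x})^+\,\bar G(x),
\label{C}\\
\hat D(s)&=\frac{\E(e^{-s\sigma};\,\tau>\sigma\wedge\theta)}
{1-\E(e^{-s\tau};\,\tau<\sigma\wedge\theta)}.\label{D}
\end{align}
Moreover, $W$ has the law of the variable equal to $\tau-\theta$ on $Q$ and to
$0$ elsewhere.
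\end{lemma}

\begin{proof}
Let $Q_n=\{\theta<\tau_n<\sigma_n\}$. We have $C_n=\sigma_n$ on $Q_n$ and
$C_n=\tau_n$ elsewhere. Thus $C_n>x$ if and only if $\tau_n>x$ or
$\theta<\tau_n\le x<\sigma_n$, which gives \eqref{C}.

If $\tau_n>\sigma_n\wedge\theta$, then $D_n=\sigma_n$. Otherwise
$D_n=\tau_n+D_{n+1}$. As $D_{n+1}$ is independent of cycle $n$,
\[
\hat D(s)=\E(e^{-s\sigma};\,\tau>\sigma\wedge\theta)
+\E(e^{-s\tau};\,\tau<\sigma\wedge\theta)\,\hat D(s),
\]
which is \eqref{D}.

Finally, measure time from $B_n$. Off $Q_n$ we have $W_{n+1}=0$. On $Q_n$,
$W_{n+1}$ is the distance from the last arrival in $(\theta,\sigma_n)$ to
$\sigma_n$. Given $\sigma_n>\theta$, reflect the arrivals in this interval about
its midpoint. This preserves the law of the Poisson process and the event $Q_n$,
and it exchanges that distance with $\tau_n-\theta$.
\end{proof}

\noindent\textbf{The explicit formula:}
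By \eqref{C}, the quantity $(1-\hat C(s))/s=\int_0^\infty e^{-sx}\P(C>x)\,dx$
equals
\[
m(s):=\frac1{\lambda+s}
+\int_\theta^\infty e^{-sx}(e^{-\lambda\theta}-e^{-\lambda x})\bar G(x)\,dx ,
\]
and $\E C=m(0)$. So \eqref{main} reads
\begin{equation}\label{explicit}
\E e^{-s\alpha(0)}=
\left(1-\int_\theta^\infty(1-e^{-s(x-\theta)})\lambda e^{-\lambda x}\bar G(x)\,dx\right)
\frac{\int_0^\infty e^{-sx-\lambda(x\wedge\theta)}\,dG(x)}
{1-\int_0^\theta\lambda e^{-(\lambda+s)x}\bar G(x)\,dx}\cdot
\frac{m(s)}{m(0)} .
\end{equation}
This completes the derivation. For $\theta=\infty$, \eqref{explicit} reduces to
the known transform $\lambda\hat G(\lambda+s)/(s+\lambda\hat G(\lambda+s))$ for
$\PP_1$ \cite{Inoue19,KKZ19}. For $\theta=0$, it becomes
\[
\left(\hat G(\lambda)+\frac{\lambda(1-\hat G(\lambda+s))}{\lambda+s}\right)
\hat G(s)\,
\frac{\hat G(\lambda+s)/(\lambda+s)+(1-\hat G(s))/s}{\hat G(\lambda)/\lambda+1/\mu},
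\]
which is the transform for $\PP_2$ in \cite[Theorem 2]{KKZ21a}.

\medskip
\noindent\textbf{Comparison with the original form:}
Proposition 1 of \cite{KKZ} states the result in terms of conditional transforms
at departures. They play no part in \eqref{explicit}, but that statement and the
values of its terms can be read off from the same construction. Let $S_n$ be the
departure times, $K_n$ the number of messages left behind at $S_n$, and $\P^0$
the Palm probability under which $S_0=0$. Put $p_i=\P^0(K_0=i)$,
$\hat F_0(s)=\E(e^{-s\sigma}\mid\tau>\sigma)$ and
$\hat F_1(s)=\E(e^{-s\sigma}\mid Q)$. The case $i=1$ is omitted if $\P(Q)=0$.

\begin{corollary}
Under the assumptions of Proposition \ref{prop:main}, for $s>0$,
\begin{equation}\label{palm}
\E e^{-s\alpha(0)}=
\frac{\sum_{i=0}^1p_i\,\E^0(e^{-s\alpha(0)}\mid K_0=i)
\bigl(1-\E^0(e^{-s(S_1-S_0)}\mid K_0=i)\bigr)}{s\,\E^0(S_1-S_0)},
\end{equation}
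where $p_0=1-p_1=\hat G(\lambda)/(1-q)$, $\E^0(S_1-S_0)=m(0)/(1-q)$, and
\begin{equation}\label{terms}
\E^0(e^{-s\alpha(0)}\mid K_0=i)=\hat W(s)\hat F_i(s),\qquad
\E^0(e^{-s(S_1-S_0)}\mid K_0=i)=\Bigl(\frac{\lambda}{\lambda+s}\Bigr)^{1-i}\hat D(s).
\end{equation}
\end{corollary}

\begin{proof}
Averaging over the messages that depart, the ergodic theorem identifies the
$\P^0$-law of $(\alpha(0),K_0,S_1-S_0)$ with the law of
\[
\bigl(W_1+\sigma_1,\ \mathbf 1_{Q_1},\ (\tau_1-\sigma_1)^++D_2\bigr)
\quad\text{given }\tau_1>\sigma_1\wedge\theta .
\]
Here $W_1$, $(\sigma_1,\tau_1)$ and $D_2$ are independent. The term
$(\tau_1-\sigma_1)^+$ vanishes on $Q_1$. Given $\tau_1>\sigma_1$, it is
$\exp(\lambda)$ and independent of $\sigma_1$. This yields $p_0$,
\eqref{terms}, and the conditional independence of $\alpha(0)$ and $S_1-S_0$
given $K_0$. Since $R_1(s)=0$ when message 1 is preempted,
\[
s\,\E R_1(s)=(1-q)\,\E^0\bigl[e^{-s\alpha(0)}(1-e^{-s(S_1-S_0)})\bigr],\qquad
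\E C=\E R_1(0)=(1-q)\,\E^0(S_1-S_0).
\]
Substituting in $\E e^{-s\alpha(0)}=\E R_1(s)/\E C$ gives \eqref{palm}.
\end{proof}

Up to a shift of index, under which $\P^0$ is invariant, \eqref{palm} is
Proposition 1 of \cite{KKZ}. The values \eqref{terms} agree with those found
there after one correction. In equations (7) and (9) of \cite{KKZ} (Lemmas 3
and 4), the second term contains the factor
\[
\frac{1-q}{1-\E(e^{-s\tau};\,\tau<\sigma\wedge\theta)},
\]
which is the transform of the time spent on preempted services between two
departures. That term describes the case with no preemption, so the factor
should be deleted. To see that it cannot stay, take $\sigma\equiv1$ and
$0<\theta<1$. The age at a departure is then at most $2-\theta$, whereas the
factor is the transform of an unbounded variable.

After the deletion, the formulas of \cite{KKZ} give
\[
\E^0(e^{-s\alpha(0)}\mid K_0=i)=\bigl(p_0+p_1q+p_1(1-q)\hat H(s)\bigr)\hat F_i(s),
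\qquad \hat H(s)=\E(e^{-s(\tau-\theta)}\mid Q).
\]
Since $p_1(1-q)=\P(Q)$, the bracket equals $\hat W(s)$ by Lemma \ref{lem}. The
correction has no effect when $\theta=0$ or $\theta=\infty$.

\section{Numerical Results for Stationary Mean AoI}

By Proposition \ref{prop:main},
\[
\E\alpha(0)=\E W+\E D+\frac{\E C^2}{2\,\E C},
\]
where $\E C=m(0)$ and, by Lemma \ref{lem},
\begin{align*}
\E W&=\int_\theta^\infty(x-\theta)\lambda e^{-\lambda x}\bar G(x)\,dx,\\
\E D&=\frac1{1-q}\left(\int_0^\infty xe^{-\lambda(x\wedge\theta)}\,dG(x)
+\int_0^\theta\lambda xe^{-\lambda x}\bar G(x)\,dx\right),\\
\tfrac12\E C^2&=\frac1{\lambda^2}
+\int_\theta^\infty x(e^{-\lambda\theta}-e^{-\lambda x})\bar G(x)\,dx .
\end{align*}
In particular, the mean AoI is finite if and only if $\theta=\infty$ or
$\E\sigma^2<\infty$.

In view of the correction above, we revisit the example of \cite{KKZ}, where $G$
is an equal mixture of the point mass at $1$ and the exponential law of mean
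$1$. For $\lambda=1/2$ the integrals are elementary and give the following
values, each rounded to three decimals.
\begin{center}
\begin{tabular}{c|ccc|c}
$\theta$ & $\E W$ & $\E D$ & $\E C^2/(2\,\E C)$ & $\E\alpha(0)$\\ \hline
$0$ ($\PP_2$)      & 0.201 & 1.000 & 1.912 & 3.114\\
$1/4$              & 0.125 & 1.008 & 1.964 & 3.097\\
$1$                & 0.025 & 1.134 & 2.012 & 3.171\\
$\infty$ ($\PP_1$) & 0.000 & 1.142 & 2.000 & 3.142
\end{tabular}
\end{center}
The proof of Proposition \ref{prop:main} also applies to $\BB_1$, with $W=0$,
$D\eqdist\sigma$ and $C\eqdist\sigma+\tau$, and gives the mean $3.25$. So an
intermediate threshold can outperform $\PP_1$, $\PP_2$ and $\BB_1$, as reported
in \cite{KKZ}. At this load, $\theta=1/4$ does so, while the value $\theta=1$
mentioned there does not.

\section{Summary and Future Work}

For the stationary $\PP_{2,\theta}$ system with Poisson arrivals and i.i.d.\
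positive service times of finite mean, the AoI is distributed as a sum of three
independent terms. They are the waiting time of a message that enters service,
the time from a service start to the next departure, and the stationary age of
the renewal process of service starts. The factorization comes from
\eqref{piece}. Because preempted messages are kept in the indexing, nothing has
to be conditioned on a successful service.

The argument relies on messages entering service in order of arrival and on
\eqref{dep} holding for i.i.d.\ cycles. With general renewal arrivals, a service
that starts from cell 2 need not be a regeneration epoch. We have not treated
that case, and it would be interesting to know what replaces \eqref{main} there.

\end{document}
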